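# A winner-take-all transition of weight-dependent STDP under slow learning and sparse firing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-timing-dependent plasticity (STDP) with additive potentiation and multiplicative depression is the standard example of a rule that is stable but not competitive: synapses with independent inputs are expected to approach a common weight. This expectation rests on low-order approximations of the correlation between input and output spikes. We study the exact drift dynamics, which describes slow learning, for independent Poisson inputs of equal rate and weights without an upper bound. We first consider arbitrary neuron models in which synaptic currents of nonzero duration add to white noise. Without homeostasis, a stable equilibrium has at most one synapse in an explicit interval of weights. For weak currents, this interval begins at $e$ times the weight predicted from firing rates, and the factor $e$ is optimal. We then treat the leaky integrate-and-fire neuron with $M$ inputs, reset to rest, and a threshold and noise intensity proportional to $M$. For large $M$, bounded weights, and subthreshold mean input, firing is exponentially rare, and we obtain the drift to all orders in the weight. We prove that the dynamics has a sharp transition. Below an explicit height of the threshold, nearly uniform weights equalize, at a rate that vanishes at the transition. Above it, every initial state with subthreshold mean input, bounded mean squared weight, and a unique largest weight produces exactly one winner. The winner approaches an explicit multiple of $\sqrt M$, while all other weights become equal. The transition also occurs under multiplicative homeostatic scaling. Lastly, for rarely active inputs, we show that the drift without homeostasis preserves exponentially many patterns of suprathreshold synapses.

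## I. Introduction

A plasticity rule has to keep synaptic weights bounded, and it has to let them differ. For STDP these demands are usually regarded as conflicting. Additive rules make synapses compete but drive them to imposed bounds [1]. The data of Bi and Poo [2] instead suggest additive potentiation and multiplicative depression. Such weight-dependent rules produce a stable unimodal distribution with little competition [3,4], and they quickly erase stored differences between weights [5]. For a linear Poisson neuron with many independent inputs, symmetry between synapses breaks only if the rule is nearly additive [6].

These conclusions depend on how the correlation between input and output spikes grows with the weight. Most theories take this growth to be linear [4,6,7]. Stubenrauch, Auer, Kempter, and Lindner [8] went one order further. From an exact relation between correlation and response [9] and a diffusion approximation, they obtained a quadratic term, which is the response to a change of noise intensity. They found that spike correlations strongly affect memory in sparse codes, and that the drift can increase with the weight at low firing rates. Like earlier authors, they regard the rule itself as stable.

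Here we ask whether this stability survives when all orders are kept. We show that it fails under sufficiently sparse firing, and we determine what replaces it. Theorem 1 gives a model-independent limit on how far spike timing can strengthen several synapses before they compete. For the leaky integrate-and-fire (LIF) neuron with many inputs and a high threshold, Theorem 2 gives the drift in closed form. Theorem 3, our main result, locates the transition in this limit and determines the long-time dynamics beyond it. Theorem 4 shows that with rarely active inputs the same rule can retain an extensive amount of information. All results concern the drift dynamics under stationary input. We do not treat the fluctuations caused by finite plasticity steps.

Exact shot-noise responses of the LIF neuron are known for exponentially distributed amplitudes [10]. Competition, however, depends on the response to a spike of a prescribed weight. Rigorous work on STDP includes the analysis of single synapses in Ref. [11] and the selection of one input in Ref. [12]. The latter uses a reduced neuron model and a rule whose potentiation is proportional to the weight. In our case the weight dependence opposes competition, and the instability comes from the neuron. Three of our ingredients have precedents: the change of measure behind spike-triggered ensembles [13], the description of rare spikes by a most likely input [14], and the idea that strong synapses sustain themselves by driving the cell [15].

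Section II defines the models. Section III characterizes the drift, and Sec. IV derives the resulting dynamics. The estimates for the LIF neuron are proved in the appendices.

## II. Models

### A. Synapse model

A neuron receives $M$ independent Poisson spike trains $\eta_j$ of rate $\nu$ through weights $w_j\ge0$. Time is measured in membrane time constants, and $K=M\nu$ is the total input rate. An overbar denotes the average over the $M$ synapses.

As in Refs. [3,8], every pair of spikes with lag $\tau=t^{\rm post}-t^{\rm pre}$ changes the weight by

$$
\kappa(\tau,w)=\begin{cases}\Delta_c\,e^{-\tau/\tau_c},&\tau\ge0,\\ -r_{ac}\,w\,e^{\tau/\tau_{ac}},&\tau<0.\end{cases}\tag{1}
$$

We write $\lambda=1/\tau_c$. Weights and voltages are measured in units of $\Delta_c\tau_c/(r_{ac}\tau_{ac})$, so that a theory based on firing rates predicts $w=1$.

### B. Neuron models

By a *general neuron* we mean any causal, time-invariant mechanism that generates spikes from the current

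$$
\sqrt{2D}\,\xi(t)+\sum_jw_j(\chi*\eta_j)(t)\tag{2}
$$

and from further independent stationary noise. Here $\xi$ is unit Gaussian white noise, $D>0$, and the synaptic current $\chi\in L^1\cap L^2$ vanishes for $t<0$. We require a positive firing rate and spike counts of finite variance. Nonlinear spike generation, adaptation, and feedback of the output through a network are all allowed.

The *LIF neuron* has instantaneous synapses,

$$
\frac{dv}{dt}=-v+\sqrt{2D}\,\xi(t)+\sum_jw_j\eta_j(t).\tag{3}
$$

When $v\ge\theta$, it fires and is reset to $0$. We make no diffusion approximation. We set

$$
\theta=hK,\qquad D=\sigma K,\qquad \sigma>0.\tag{4}
$$

Except in Sec. IV F, limits are taken as $M\to\infty$ with $\nu,\lambda,h,\sigma$ fixed. The mean input is subthreshold if $\overline w<h$.

### C. Weight dynamics and homeostasis

Freeze the weights, and let $r$ be the stationary output rate. Let $x_z$ be the output spike train when one additional input spike of weight $z$ arrives at time $0$. We define the *timing gain*

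$$
P_\lambda(z)=\frac\lambda r\,\mathbb E\int_{[0,\infty)}e^{-\lambda t}x_z(t)\,dt,\qquad P_\lambda(0)=1,\tag{5}
$$

and abbreviate $P=P_\lambda$. This function depends on the whole weight vector, but it is the same for all synapses. A prime on $P$ denotes the right derivative in $z$ at fixed weights.

For a Poisson process $\eta$ and $F\ge0$, the Mecke formula [16] states that

$$
\mathbb E\sum_{t\in\eta}F(t,\eta)=\nu\int\mathbb E\,F(t,\eta+\delta_t)\,dt .
$$

Synapse $j$ is therefore potentiated at the mean rate $\Delta_c\tau_c\nu rP(w_j)$. An input spike does not affect earlier output, so the mean rate of depression is $r_{ac}\tau_{ac}\nu r\,w_j$. In our units, the exact drift is $r_{ac}\tau_{ac}\nu r\,[P(w_j)-w_j]$.

As usual for slow learning [7], we let the weights follow this drift. The common prefactor is absorbed into a learning time $n$, with $dn=r_{ac}\tau_{ac}\nu r\,dt$. Writing a dot for $d/dn$, we have

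$$
\dot w_j=P(w_j)-\gamma w_j .\tag{6}
$$

We consider two cases.

- *Without homeostasis*, $\gamma=1$. In this case we put $m=1$.
- *With homeostasis*, all weights are continually rescaled by a common factor so that $\overline w=m$, for a given $m>0$. This continuous version of the scaling in Ref. [8] gives $\gamma=\overline{P(w)}/m$.

For the LIF neuron the right-hand side of Eq. (6) is continuous (Appendix A), and for a general neuron we assume this. Solutions then exist, and our statements hold for every solution.

## III. Synaptic drift to all orders in the weight

### A. A forbidden interval of weights

We begin with a way to detect competition. Given a piecewise continuous function $k(z)$, let $\omega>0$ be a continuous solution of $z\omega'/\omega=-1-k$. For two weights $w_i>w_j>0$, put $\rho=\int_{w_j}^{w_i}\omega\,dz$. Then $\dot\rho$ is the integral of the derivative of $\omega\cdot(P-\gamma z)$, that is,

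$$
\dot\rho=\int_{w_j}^{w_i}\frac{R(z)}{z}\,\omega(z)\,dz,\qquad R=zP'-P-k\,(P-\gamma z).\tag{7}
$$

If $R/z\ge c>0$ between the two weights, their distance $\rho$ grows exponentially, whatever the other synapses do.

**Theorem 1.** *Consider a general neuron without homeostasis, and let*

$$
a=\frac1{2D}\int\chi^2\,dt,\qquad \mathcal G=\{z>0:\ \ln z>1+az^2/2\}.
$$

*Two distinct weights cannot both remain in a compact subinterval of $\mathcal G$ for all later learning times. In particular, a Lyapunov-stable equilibrium has at most one synapse in $\mathcal G$.*

The number $a$ is the squared signal-to-noise ratio of one synaptic current of unit weight. The interval $\mathcal G$ is nonempty for $a<e^{-3}$. As $a\to0$, its lower end tends to $e$ and its upper end grows like $\sqrt{\ln(1/a)/a}$.

*Proof.* By the Cameron–Martin formula, adding $f\in L^2$ to $\xi$ multiplies its law by $\exp(\int f\xi\,dt-\frac12\int f^2dt)$. The additional input spike is such a shift, with $f=z\chi/\sqrt{2D}$. Hence

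$$
P(z)=\mathbb E_Q\,e^{zX-az^2/2},\qquad X=\frac1{\sqrt{2D}}\int\chi\,\xi\,dt,\tag{8}
$$

where $Q$ is the probability measure with density $(\lambda/r)\int_0^\infty e^{-\lambda t}x_0(t)\,dt$. This density is square integrable, so $P$ is finite and smooth.

By Eq. (8), the function $\ln P+az^2/2$ is convex and vanishes at zero. It follows that $zP'\ge P\,(\ln P-az^2/2)$. With $k=\ln z-az^2/2$ in Eq. (7), we obtain

$$
R\ \ge\ \Big[P\ln\frac Pz-P+z\Big]+z\Big(\ln z-1-\frac{az^2}2\Big).
$$

The square bracket is nonnegative. On a compact subinterval of $\mathcal G$, the distance $\rho$ would thus grow exponentially while staying bounded, which is impossible.

If an equilibrium has two synapses in $\mathcal G$, an arbitrarily small perturbation makes their weights distinct. The solution then leaves a fixed neighborhood of the equilibrium. ∎

The factor $e$ is optimal. Take a Poisson neuron whose log-intensity is $s$ times the integral of the current (2) over the preceding $\Delta$ time units, with $\chi\ge0$ of unit area. Its gain is

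$$
P(z)=\lambda\int_0^\infty e^{-\lambda t}\exp\Big(sz\int_{t-\Delta}^t\chi\Big)dt,
$$

independently of the weights and of $D$. For brief $\chi$ and long $\Delta$, it approaches $e^{sz}$ together with its derivative. If $s$ is slightly below $1/e$, the smaller root of $P(z)=z$ is a stable common weight arbitrarily close to $e$. Increasing $D$ makes $a$ arbitrarily small.

### B. The sparsely firing LIF neuron

We next show that the LIF neuron reaches large gains when it fires rarely. For fixed $g,S>0$, define

$$
\mathcal R(g,S)=\{\mathbf w\in[0,\infty)^M:\ \overline w\le h-g,\ \ \overline{w^2}\le S\}.
$$

For such weights, let $s\in(0,h/\sigma]$ be the unique solution of

$$
\sigma s+\overline{(e^{sw}-1)/s}=h.\tag{9}
$$

This is the exponential tilt that moves the mean free voltage to threshold. We also define

$$
\Gamma(u)=\lambda\int_0^\infty e^{-\lambda t}\exp(ue^{-t})\,dt=\sum_{p\ge0}\frac{\lambda}{\lambda+p}\frac{u^p}{p!},\qquad J(u)=e^u-1-\int_0^u\frac{e^y-1}{y}\,dy .\tag{10}
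$$

**Theorem 2.** *Consider the LIF neuron, and fix $A,g>0$. Uniformly over weights with $\max_jw_j\le A$ and $\overline w\le h-g$, and over $z$ in compact subsets of $(0,\infty)$,*

$$
P(z)=\Gamma(sz)+o(1),\qquad P'(z)=s\,\Gamma'(sz)+o(1),\tag{11}
$$

$$
-K^{-1}\ln r=I+o(1),\qquad I=\sigma s^2/2+\overline{J(sw)}.\tag{12}
$$

The proof is in Appendix B. Intuitively, an input spike lowers the distance to threshold by $ze^{-t}$, which multiplies the rate by $\exp(sze^{-t})$. The terms $p=1$ and $p=2$ of $\Gamma$ are the counterparts of the mean response and the noise-intensity response in Ref. [8].

A winning synapse leaves the range of Theorem 2. To follow it, we need estimates for weights up to $Z=\sqrt{SM}$, which bounds every weight in $\mathcal R(g,S)$. Below, $c$ and $C$ are positive constants independent of $M$.

**Lemma 1.** *Fix $\lambda,g,S>0$, and let $\ell=1+h/\sigma$. For the LIF neuron and large $M$, the following hold uniformly over $\mathbf w\in\mathcal R(g,S)$ and $0\le z\le Z$.*

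*(i) $0\le P_\lambda'\le\ell P_\lambda$. In particular, $1\le P_\lambda(z)\le e^{\ell z}$.*

*(ii) The gain satisfies*

$$
zP_\lambda'(z)\ge2P_\lambda(z)-C-o(1)\,z,\tag{13}
$$

$$
\ln P_\lambda(z)\le\frac z{z_1}\,[\ln P_\lambda(z_1)+C]+o(1)\qquad(0<z\le z_1\le Z),\tag{14}
$$

$$
P_\lambda'(z)\le P_\lambda(z)\ln P_\lambda(z+1)+o(1)\qquad(z\text{ bounded}).\tag{15}
$$

*(iii) For every $\varepsilon>0$,*

$$
C_\lambda^{-1}P_1\le P_\lambda\le C_\lambda P_1,\qquad P_\lambda-1\le C_{\lambda,\varepsilon}(P_1-1)+\varepsilon,
$$

*where the constants depend only on their indices. Along any sequence with $M\to\infty$ and $P_1(z)\to\infty$, we have $P_\lambda(z)/P_1(z)\to\lambda$.*

*(iv) The gains obey the sum rule*

$$
2\sigma P_1'(0)+\overline{wP_1(w)}=h+o(1).\tag{16}
$$

The proof is in Appendix A. Equation (16) expresses that, at an output spike, noise and synapses together have supplied the threshold voltage. A synapse can raise its share only at the expense of the other sources.

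## IV. Dynamics of learning

### A. Equalization or competition?

From now on the neuron is the LIF neuron, and $h>m$. Since $\Gamma$ has positive Taylor coefficients, $u\Gamma'/\Gamma$ increases strictly from $0$ to $\infty$. Hence there is a unique $u_c>0$ with

$$
u_c\Gamma'(u_c)=\Gamma(u_c).\tag{17}
$$

The function $u/\Gamma(u)$ increases up to $u_c$ and has its maximum there.

If all weights equal $w$, Eq. (9) reads $h=H(sw,w)$, where

$$
H(u,w)=\frac{\sigma u}w+w\,\frac{e^u-1}u .
$$

By Theorem 2, a uniform equilibrium of the limiting drift has weight $w_*=\Gamma(u)$ without homeostasis and $w_*=m$ with homeostasis, where $h=H(u,w_*)$. In both cases, $H(u,w_*)$ increases strictly on $(0,u_c]$, from $m$ to

$$
h_c=H(u_c,w_c),\qquad w_c=\begin{cases}\Gamma(u_c)&\text{without homeostasis},\\ m&\text{with homeostasis}.\end{cases}\tag{18}
$$

Each $h\in(m,h_c)$ thus determines one $u<u_c$ and one $w_*$.

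**Theorem 3.** *Fix $\nu,\lambda,\sigma,g,S>0$ and $h>m$. The following hold for Eq. (6), with or without homeostasis, for all sufficiently large $M$.*

*(a) Let $h<h_c$, and put*

$$
\phi=\frac{\Gamma(u)-u\Gamma'(u)}{w_*}=\frac1{w_*}\Big[1-\sum_{p\ge2}\frac{(p-1)\lambda}{\lambda+p}\frac{u^p}{p!}\Big]>0.\tag{19}
$$

*For every $\varepsilon>0$ there is a $\delta>0$, independent of $M$, such that weights that all start within $\delta$ of $w_*$ stay within $\varepsilon$ of it. Every difference $w_i-w_j$ then decays exponentially, with a rate between $\phi-\varepsilon$ and $\phi+\varepsilon$.*

*(b) Let $h>h_c$. Suppose that the initial state lies in $\mathcal R(g,S)$ and that $w_1$ is strictly its largest weight. Then*

$$
\limsup_{n\to\infty}\Big(\Big|\frac{w_1^2}M-\lambda m(h-m)\Big|+\max_{j\ne1}|w_j-m|\Big)=o(1)\tag{20}
$$

*as $M\to\infty$, uniformly over these initial states. The differences between $w_2,\dots,w_M$ tend to zero exponentially.*

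*(c) For every $h>m$ and every $B_0$, there is an $A$, independent of $M$, such that the conclusions of (b) hold for all initial states in $\mathcal R(g,S)$ with $w_1\ge A$ and $w_j\le B_0$ for $j\ne1$.*

In part (b), the initial lead may be arbitrarily small. By part (c), the states with one winner are attracting, and for $h<h_c$ they coexist with the uniform state. The transition is therefore discontinuous and shows hysteresis.

The linear response cancels in Eq. (19). A theory with $P(z)=1+cz$ gives $\phi=1/w_*$ at every uniform equilibrium and cannot detect the transition. The first destabilizing term is the quadratic one.

For the window used in Ref. [8], $\lambda=20/16.8$, Eq. (17) gives $u_c\approx1.53$. Without homeostasis, $w_c\approx2.50$ and $h_c\approx5.9+0.61\sigma$. The rate exponent in Eq. (12) at the transition is $I\approx1.22+0.19\sigma$.

We prove the theorem in the next four subsections. By Lemma 1(i), $\gamma\ge1/m$ in both cases. Moreover, all weights obey the same scalar equation, which is locally Lipschitz in $z$, so their order never changes. We write $W$ for the largest weight and $b$ for the second largest.

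### B. The uniform state

The left-hand side of Eq. (9) has derivative at least $\sigma$ with respect to $s$. Near the uniform state, $s$ is therefore Lipschitz in the weights in the maximum norm, uniformly in $M$.

Let $\varepsilon<\phi$. By Theorem 2, there is a small box around $w_*$, independent of $M$, in which $|P'(z)-\gamma+\phi|\le\varepsilon$. This gives the stated decay of differences as long as the solution stays in the box.

With homeostasis, the mean is fixed, so the solution does stay there if $\delta$ is small. Without homeostasis, let $s(w)$ be the tilt for uniform weight $w$, and put $F(w)=\Gamma(s(w)w)-w$. Then

$$
\dot{\overline w}=F(\overline w)+O\big(\max_jw_j-\min_jw_j\big)+o(1).
$$

We have $F(w_*)=0$, and $F'(w_*)\le-\phi$ because $s(w)$ decreases. Hence $|\overline w-w_*|\le C\delta+o(1)$ while the solution is in the box. For small $\delta$ and large $M$ it cannot leave. This proves (a).

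### C. Bounds on the weight distribution

We may decrease $g$ and increase $S$. We show that $\mathcal R(g,S)$ is then forward invariant, by checking that the drift points strictly inward on each face. At $w_j=0$ this is clear.

At $\overline{w^2}=S$, Lemma 1(iii) and the sum rule give

$$
\frac12\frac d{dn}\overline{w^2}=\overline{wP(w)}-\gamma S\le C_\lambda(h+1)-\frac Sm,
$$

which is negative for large $S$.

The face $\overline w=h-g$ matters only without homeostasis. There, the sum rule gives $\overline{w(P_1-1)}\le2g$ for large $M$. Treating weights below and above $\sqrt g$ separately, we find

$$
\overline{P_1-1}\le e^{\ell\sqrt g}-1+2\sqrt g .
$$

Apply Lemma 1(iii) with $\varepsilon=(h-1)/2$. For small $g$ it yields $\overline{P(w)}<h-g$, so $\dot{\overline w}<0$.

We fix such $g$ and $S$. Lemma 1 now applies along the entire solution.

### D. Growth of a winner

*Two large weights separate.* By Eq. (13), we can choose a constant $B\ge\max(B_0,w_c+1)$ such that $zP'-2P\ge-z/(2m)$ for $z\ge B$. With $k=1$ in Eq. (7), this gives

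$$
R(z)/z\ge1/(2m)\qquad(z\ge B).\tag{21}
$$

For this $k$ we can take $\omega=z^{-2}$. Thus $1/b-1/W$ increases strictly whenever $W>b\ge B$.

*An isolated large weight grows.* We claim that

$$
c\min(e^{cW},M/W)\le P(W)\le CM/W\qquad\text{if }b\le2B\le W.\tag{22}
$$

By Lemma 1(iii), it suffices to prove this for $P_1$. The upper bound follows from the sum rule. For the lower bound, fix $\varepsilon>0$ with $(2\sigma+h)\varepsilon\le g/2$.

If $P_1(2B)>1+\varepsilon$, Eq. (14) gives $P_1(W)\ge ce^{cW}$. Otherwise, Eq. (15) gives $P_1'(0)\le\varepsilon+o(1)$, and the sum rule implies

$$
h\le2\sigma\varepsilon+(h-g)(1+\varepsilon)+WP_1(W)/M+o(1).
$$

In that case $WP_1(W)\ge gM/3$. This proves Eq. (22).

Under the same condition $\gamma$ is bounded, since $\overline{P(w)}\le e^{2\ell B}+C/W$. Consequently, there are constants $A\ge4B$ and $c_1>0$ such that

$$
\dot W\ge1\qquad\text{if }b\le2B\text{ and }A\le W\le c_1\sqrt M .\tag{23}
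$$

*A trapping region.* Define

$$
\mathcal T=\Big\{\mathbf w\in\mathcal R(g,S):\ W\ge A,\ \ \frac1b-\frac1W\ge\frac1{2B}\Big\}.
$$

This set contains every state of $\mathcal R(g,S)$ with $b\le B$ and $W\ge A$, and all its states have $b\le2B$. On the face $W=A$, Eq. (23) applies. On the other face, $1/b\le3/(4B)$, so $b>B$ and Eq. (21) applies. Hence $\mathcal T$ is forward invariant. By Eq. (23), a solution in $\mathcal T$ satisfies $W\ge c_1\sqrt M$ from some time on.

*The final state.* Once $W\ge c_1\sqrt M$, use Eq. (14) with $z_1=W$, the upper bound in Eq. (22), and Eq. (15). They show that both $P$ and $P_1$ equal $1+o(1)$ on $[0,2B]$, with derivative $o(1)$. It follows that $\gamma=1/m+o(1)$ and

$$
\dot w_j=1-w_j/m+o(1)\qquad(j\ne1).
$$

These weights approach $m+o(1)$, and their differences decay at the rate $1/m+o(1)$.

The sum rule then becomes $WP_1(W)/M=h-m+o(1)$. In particular, $P_1(W)\ge c\sqrt M$, so Lemma 1(iii) gives $P(W)=[\lambda+o(1)]P_1(W)$. Therefore

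$$
\frac12\frac d{dn}\frac{W^2}M=\lambda(h-m)-\frac1m\frac{W^2}M+o(1).
$$

This proves Eq. (20) for every solution that enters $\mathcal T$, and hence (c).

### E. Selection of a winner

Let $h>h_c$ and $W>b$. Suppose that the solution never enters $\mathcal T$. Then $b\le B$ implies $W<A$. Whenever $b\le B$, Theorem 2 therefore applies, and the largest weight contributes only $O(1/M)$ to Eq. (9).

We construct a fixed function $k$ for which $R/z\ge c$ on $[b,W]$ at all late times. For $z>B$ we take $k=1$ and use Eq. (21). It remains to treat $b\le z\le B$.

*With homeostasis.* If $b\le B$, then $b\ge m-A/M$. Since $(e^u-1)/u$ increases, Eq. (9) gives

$$
h\le\sigma s+m\,\frac{e^{sb}-1}{sb}+o(1)\le H(sb,m)+o(1).
$$

Because $h>H(u_c,m)$, we obtain $sb\ge u_c+c$. Take $k=0$ for $z\le B$. Then

$$
R=sz\,\Gamma'(sz)-\Gamma(sz)+o(1),
$$

which is bounded below by a positive constant on $[b,B]$.

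*Without homeostasis.* Put $s_c=u_c/w_c$, so that $\Gamma(u)\ge u/s_c$ for all $u\ge0$. If $b\le w_c+\delta$ with $\delta\le1$, Eq. (9) gives

$$
h\le\sigma s+\frac{e^{s(w_c+\delta)}-1}s+o(1).
$$

The first two terms increase with $s$, and their sum is $h_c$ at $s=s_c$, $\delta=0$. For a sufficiently small fixed $\delta$, we thus have $s\ge(1+\delta)s_c$. It follows that

$$
\dot b\ge\max(\delta b,\,1-b)-o(1)\ge\delta/4\qquad\text{whenever }b\le w_c+\delta .
$$

Hence $b\ge w_c+\delta$ at all late times.

Define $\Theta$ on $[1,\infty)$ by $\Theta(\Gamma(u))=u\Gamma'(u)-\Gamma(u)$. Its derivative at $\Gamma(u)$ is $u\Gamma''/\Gamma'$. This is positive and increasing for $u>0$, because $\Gamma'$ has positive Taylor coefficients. Thus $\Theta$ is increasing and convex, and $\Theta(w_c)=0$.

Take $k(z)=\Theta'(z)$ for $w_c\le z\le B$. With $y=\Gamma(sz)$, convexity gives

$$
R=\Theta(y)-\Theta'(z)(y-z)+o(1)\ \ge\ \Theta(z)+o(1)\ \ge\ \tfrac12\Theta(w_c+\delta)>0
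$$

on $[b,B]$.

In both cases, Eq. (7) shows that the distance $\rho$ between $b$ and $W$ grows exponentially at all late times. But $b$ is bounded away from zero and $W\le\sqrt{SM}$, so $\rho$ is bounded at fixed $M$. This contradiction shows that the solution enters $\mathcal T$. Part (b) follows, and Theorem 3 is proved. ∎

### F. Permanent storage with rarely active inputs

At fixed $\nu$, the states found above preserve the identity of one synapse. If each input is rarely active, many strong synapses can coexist.

**Theorem 4.** *Consider the LIF neuron without homeostasis, and fix $\lambda,\sigma>0$ and $h>1$. Let $K$ be sufficiently large, $M\ge3hK^2/\lambda$, and $\nu=K/M$. For every set $\mathcal S$ of $\lfloor\lambda M/(3hK^2)\rfloor$ synapses, the region*

$$
w_j\ge2\theta\quad(j\in\mathcal S),\qquad 0\le w_j\le(1+h)/2\quad(j\notin\mathcal S)
$$

*is forward invariant under Eq. (6).*

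The proof is in Appendix C. At fixed $K$, the number of these disjoint regions grows exponentially with $M$. Once such a pattern has been written, the drift thus preserves a positive number of bits per synapse under ongoing activity. The rate-based drift $1-w_j$ would erase all of them.

## V. Discussion

Multiplicative depression does not guarantee that synapses with identical, independent inputs stay alike. Depression is linear in the weight, whereas the timing gain is nearly log-convex until single synaptic currents stand out from the noise. Without homeostasis, this forces competition once timing strengthens synapses by somewhat more than a factor $e$. For the LIF neuron in the sparse-firing limit, we located the onset exactly and showed that the competition has one winner. Homeostatic scaling is also linear in the weight. It changes $h_c$ but leaves the criterion $sw=u_c$ intact.

These results are compatible with the stable distributions reported in Refs. [3,4], which concern many inputs and moderate output rates. By Eq. (12), the control parameter is the ratio of $\ln(1/r)$ to the number of input spikes per membrane time constant. At realistic rates, we therefore expect the transition only in neurons driven by few coincident inputs. Equation (19) suggests a test for such cells: as the distance to threshold approaches its critical value, the decay of an induced weight difference per output spike should slow to zero.

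Several questions remain open. We have no explicit error bounds at finite $M$, which would be needed for quantitative predictions. Finite plasticity steps should make the attracting states metastable, and their lifetimes are unknown. An upper bound on the weights could cap the winner and leave room for others. Finally, our inputs are stationary. Theorem 2 supplies the drift during an episode of rare firing, and it could be used to study how the transition affects memory capacity under the episodic training of Ref. [8].

## Appendix A: Proof of Lemma 1

### 1. First-passage representation

Let $Y^y$ solve Eq. (3) without reset, starting from $y$. Put

$$
T^y=\inf\{t\ge0:Y^y(t)\ge\theta\},\qquad L_\lambda(y)=\mathbb Ee^{-\lambda T^y},
$$

and write $L=L_\lambda$. Angular brackets denote averages over the stationary voltage $v$.

The output is a renewal process. Its mean interval is finite, since the white noise alone reaches threshold in finite mean time. The expected discounted spike count from $y$ is $L(y)/[1-L(0)]$, and its stationary average is $r/\lambda$. Therefore

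$$
P(z)=\frac{\langle L(v+z)\rangle}{\langle L(v)\rangle},\qquad\langle L(v)\rangle=[1-L(0)]\,\frac r\lambda.\tag{A1}
$$

Neither input spikes nor resets increase the negative part $v_-$. Itô's formula thus gives $\langle v_-^2\rangle\le D$.

Free paths have only upward jumps, and the Brownian term makes them exceed $\theta$ immediately after reaching it. Hence $T^y$ is almost surely continuous in $y$ and in the weights. Dominated convergence, together with the renewal formula $\langle f(v)\rangle=r\,\mathbb E\int_0^{T^0}f(Y^0)\,dt$, gives the continuity asserted in Sec. II C.

### 2. Part (i)

Paths driven by the same input keep their order, so $L$ is nondecreasing.

Let $\Phi(y)=\min(1,e^{\ell(y-\theta)})$. This function is nondecreasing, and $D\ell^2-\theta\ell=\sigma\ell K\ge\lambda$ for large $M$. Thus $e^{-\lambda t}\Phi(Y^y(t))$, stopped at $T^y$, is a bounded submartingale. It follows that $L\ge\Phi$.

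When the path from $y+z$ reaches threshold, the path from $y$ is at least at $\theta-z$. The strong Markov property gives

$$
L(y)\ge L(y+z)\,L(\theta-z)\ge e^{-\ell z}L(y+z).
$$

In particular, $L$ is Lipschitz. Conditioning on the first input spike expresses $L$ through a killed Ornstein–Uhlenbeck process with a continuous source. Hence $L$ is $C^2$ up to $\theta$ from below, where it satisfies

$$
DL''-yL'+\nu\sum_j[L(y+w_j)-L(y)]=\lambda L .\tag{A2}
$$

Its right derivative obeys $0\le L'\le\ell L$ everywhere. With Eq. (A1), this proves (i).

### 3. Part (ii)

On $\mathcal R(g,S)$, the input has variance $O(K)$ per unit time. By Doob's inequality,

$$
Y^y(t)=ye^{-t}+K\overline w\,(1-e^{-t})+O(\sqrt K)\tag{A3}
$$

in probability, uniformly on bounded time intervals. Consequently, $L(\theta-cK)=o(1)$ for every fixed $c>0$. In particular, $L(0)=o(1)$ and

$$
\langle L(v)\rangle=[1+o(1)]\,r/\lambda.\tag{A4}
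$$

Take the stationary neuron and switch off its reset at time $-1$. Call the resulting voltage $\tilde Y$, and put

$$
\tilde P(z)=\mathbb E\,L(\tilde Y(0)+z)\big/\langle L(v)\rangle .
$$

We have $\tilde Y(0)\ge v(0)$, with equality outside the event $E$ that the original neuron fires in $(-1,0]$.

The first spike in this interval has a time density of at most $r$, and at that time $\tilde Y\le\theta+Z$. By the strong Markov property,

$$
\mathbb E\big[L(\tilde Y(0)+z);E\big]\le r\int_0^1\mathbb E\,L\big(Y^{\theta+Z}(t)+Z\big)\,dt=o(r).\tag{A5}
$$

For the last step, note that $Z=O(\sqrt K)$. By Eq. (A3), the argument of $L$ is at most $\theta-gK(1-e^{-t})+O(\sqrt K)$ in probability. The integrand thus tends to zero for each $t>0$.

Equations (A4) and (A5), with $0\le L'\le\ell L$, yield

$$
0\le\tilde P-P=o(1),\qquad\tilde P'-P'=o(1)\qquad\text{on }[0,Z].\tag{A6}
$$

Now $\tilde Y(0)$ is the sum of $G=\sqrt{2D}\int_{-1}^0e^t\xi\,dt$ and an independent variable. The variance of $G$ is $V=D(1-e^{-2})$. Let $\tilde T$ be the first time $t\ge0$ with $\tilde Y(t)\ge\theta$, and let $Q$ be the probability measure with density proportional to $e^{-\lambda\tilde T}$. Shifting $G$ by $z$ gives

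$$
\tilde P(z)=\tilde P(0)\,\mathbb E_Q\,e^{zX-z^2/(2V)},\qquad X=G/V.\tag{A7}
$$

Hence $f(z)=\ln\tilde P(z)+z^2/(2V)$ is convex. It is nonnegative for $z\ge0$, and $f(0)=o(1)$. Moreover, $Z^2/V$ is bounded, because $\nu$ is fixed.

The inequality $zf'(z)\ge f(z)-f(0)$ gives $z\tilde P'\ge\tilde P(\ln\tilde P-C)$. This is at least $2\tilde P-e^{C+1}$, which proves Eq. (13) by Eq. (A6). In the same way, Eqs. (14) and (15) follow from

$$
f(z)\le f(0)+\frac z{z_1}f(z_1),\qquad f'(z)\le f(z+1).
$$

### 4. Part (iii)

Write $T_z=T^{v+z}$ for stationary $v$. If the neuron with the additional input has not fired by time $t$, neither has the original one, and their voltages differ by $ze^{-t}$. Hence

$$
\mathbb E[e^{-\lambda T_z};T_z>t]\le e^{-\lambda t}\langle L_\lambda(v+ze^{-t})\rangle.\tag{A8}
$$

Taking $t=1$ gives

$$
e^{-\lambda}\,\mathbb P(T_z\le1)\le\langle L_\lambda(v+z)\rangle\le\frac{\mathbb P(T_z\le1)}{1-e^{-\lambda}} .
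$$

These averages are therefore comparable for different $\lambda$, which proves the first claim.

Next, split the integral $\int_{T_z}^{T_0}\lambda e^{-\lambda t'}dt'$ at $t'=t$. This yields

$$
e^{-\lambda T_z}-e^{-\lambda T_0}\le\lambda e^t\big(e^{-T_z}-e^{-T_0}\big)+e^{-\lambda t/2}e^{-\lambda T_z/2}.
$$

After averaging, $P_\lambda-1\le Ce^t(P_1-1)+Ce^{-\lambda t/2}P_1$, with $C$ depending only on $\lambda$. A large $t$ gives the second claim.

Finally, suppose that $P_1(z)\to\infty$, so that $P_\lambda(z)\to\infty$ as well. For fixed $t>0$, Eqs. (A8) and (14) show that the event $T_z>t$ contributes at most a fraction

$$
P_\lambda(ze^{-t})/P_\lambda(z)\le CP_\lambda(z)^{-(1-e^{-t})}=o(1)
$$

of $\mathbb Ee^{-\lambda T_z}$. The same holds for $\lambda=1$. Since $t$ is arbitrary, $\mathbb Ee^{-\lambda T_z}/\mathbb Ee^{-T_z}\to1$. Equation (A4) gives the third claim.

### 5. Part (iv)

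Apply the generator of the free voltage to $yL_1(y)$. By Eq. (A2), the result for $y<\theta$ is

$$
2DL_1'(y)+\nu\sum_jw_jL_1(y+w_j).
$$

At each reset, $vL_1(v)$ drops from a value in $[\theta,\theta+Z]$ to zero. The martingale terms in Itô's formula have mean zero, because $\langle v^2\rangle<\infty$ and $L_1'\le\ell$. Stationarity thus gives

$$
2D\langle L_1'(v)\rangle+\nu\sum_jw_j\langle L_1(v+w_j)\rangle=r\,[\theta+O(Z)].
$$

Dividing by $K\langle L_1(v)\rangle$ and using Eq. (A4) proves Eq. (16). ∎

## Appendix B: Proof of Theorem 2

The weights lie in $\mathcal R(g,A^2)$, so Appendix A applies. Let $Y$ be the stationary free voltage driven by the same input as $v$. Resets only lower the voltage, so $v\le\tilde Y\le Y$ for $t\ge-1$. By Campbell's formula,

$$
\ln\mathbb Ee^{qY}=K\psi(q),\qquad\psi(q)=\frac{\sigma q^2}2+\overline{\int_0^{qw}\frac{e^y-1}y\,dy}.
$$

Equation (9) says that $\psi'(s)=h$, and $I=sh-\psi(s)$. On bounded sets, $\sigma\le\psi''\le C$.

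*Lower bound on the rate.* With probability at least $1/2$, we have $v(0)\ge-\sqrt{2D}$. Start a free voltage from $-\sqrt{2D}$. At time $K$, its cumulant generating function and its first two derivatives agree with those of $Y$ up to $o(1)$.

Tilt its law with the parameter $s+\varepsilon$. The tilted mean exceeds $\theta$ by an amount between $\sigma\varepsilon K/2$ and $C\varepsilon K$, and the variance is $O(K)$. By Chebyshev's inequality, the tilted law gives mass at least $1/2$ to $[\theta,\theta+2C\varepsilon K]$. Undoing the tilt shows that the neuron fires in $[0,K]$ with probability at least $e^{-K(I+C'\varepsilon)}$. That probability is at most $rK$. Hence

$$
r\ge e^{-K[I+o(1)]}.\tag{B1}
$$

*The law of $\tilde T$.* The first spike time $T_0$ of the stationary renewal process has density $r\,\mathbb P(T^0>t)$. This is at most $r$, and it equals $r[1+o(1)]$ at fixed $t$. Outside $E$ we have $\tilde T=T_0$, and $E$ is negligible by Eq. (A5). Under $Q$, the time $\tilde T$ therefore converges in law to an exponential variable of rate $\lambda$.

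*Concentration of $X$.* Fix $t_0,\varepsilon>0$. On the event $\tilde T\le t_0$, let $t$ be the first point of the grid $\mathbb Z/K$ with $t\ge\tilde T$.

Input jumps are positive, and the Gaussian increment over one grid cell has variance at most $2\sigma$. Thus $Y(t)\ge\theta-2K^{2/3}$, except on an event of probability at most $CKe^{-cK^{4/3}}$.

For a fixed grid point $t$, the variable $X$ is jointly Gaussian with the Gaussian part of $Y(t)$ and independent of the Poisson part. Its variance is $1/V$, and its covariance with $Y(t)$ is $e^{-t}$. Therefore

$$
\mathbb E\exp\big[sY(t)+q(X-se^{-t})\big]=\exp\big[K\psi(s)+q^2/(2V)\big].
$$

Markov's inequality with $q=\pm\varepsilon V$ gives

$$
\mathbb P\big(Y(t)\ge\theta-2K^{2/3},\ |X-se^{-t}|>\varepsilon\big)\le2\exp\big[-KI+o(K)-\varepsilon^2V/2\big].
$$

We sum over the $O(K)$ grid points and compare with Eqs. (A4) and (B1). Since $V$ is proportional to $K$,

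$$
Q\big(\tilde T\le t_0,\ |X-se^{-\tilde T}|>2\varepsilon\big)=o(1).\tag{B2}
$$

The same estimate with $q=0$ gives $\mathbb P(T_0\le1)\le e^{-K[I-o(1)]}$. This probability equals $r[1+o(1)]$, which together with Eq. (B1) proves Eq. (12).

*Passage to the limit.* It suffices to consider sequences of weight vectors along which $s$ converges. By Eq. (B2), $X$ converges under $Q$ in law to $se^{-T}$, where $T$ is exponential with rate $\lambda$.

For $z\ge0$, Eqs. (A6) and (A7) and Lemma 1(i) bound $\mathbb E_Qe^{2zX}$. Hence $e^{zX}$ is uniformly integrable, and $\mathbb E_Qe^{zX}\to\Gamma(sz)$. These functions are convex and their limit is smooth. They therefore converge, together with their derivatives, locally uniformly on $(0,\infty)$. Equations (A6) and (A7) now give Eq. (11). ∎

## Appendix C: Proof of Theorem 4

Put $b_0=(1+h)/2$. The inputs in $\mathcal S$ have a total rate $\nu_{\mathcal S}$ between $\lambda/(6\theta)$ and $\lambda/(3\theta)$. Choose $t_0,\varepsilon>0$ with $he^{-t_0}+b_0+3\varepsilon<h$.

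Let $N(t)$ be the centered stationary free voltage generated by the white noise and the inputs outside $\mathcal S$. These inputs have total rate at most $K$ and weights at most $b_0$. Apply Doob's inequality to exponentials of the martingale $e^tN(t)$ on unit intervals. It shows that, with probability $1-O(e^{-cK})$ uniformly in $M$,

$$
|N(t')|\,e^{-(t-t')}\le\varepsilon K\qquad\text{for all }t\in[-t_0,K]\text{ and }t'\le t .
$$

On this event, integration from the last reset gives $v\ge-2\varepsilon K>-\theta$ on $[-t_0,K]$. Every spike from $\mathcal S$ in this interval thus fires the neuron.

At all other times in $[0,K]$, integrate from the later of $-t_0$ and the last reset. For large $K$, this gives

$$
v\le(he^{-t_0}+b_0+2\varepsilon)K<\theta-b_0 .
$$

Up to time $K$, the first output spike therefore coincides with the first spike from $\mathcal S$. This remains true after an additional input of weight $z\le b_0$ at time zero. Hence

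$$
\langle L(v+z)\rangle=\frac{\nu_{\mathcal S}}{\nu_{\mathcal S}+\lambda}+O(e^{-cK})\quad(0\le z\le b_0),\qquad\langle L(v+2\theta)\rangle=1-O(e^{-cK}).
$$

By Eq. (A1), as $K\to\infty$,

$$
P(b_0)=1+o(1)<b_0,\qquad P(2\theta)\ge[3-o(1)]\,\theta>2\theta .
$$

The drift points strictly inward on every face of the region. ∎
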